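# Soft regression trees with bounded slopes: a square-root depth law and an information characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft regression trees route each input at random through logistic splits. We study how deep a deterministic multivariate tree must be in order to match a given soft tree. Suppose that the inputs lie in the Euclidean unit ball and that a soft tree of depth $D$ has slope vectors of norm at most $B$. We prove that its leaf distribution can be reproduced *exactly*, in any dimension, by a random deterministic tree that makes $O(1+B\sqrt D)$ hyperplane tests in expectation. For responses in $[-1,1]$, a single deterministic tree of depth $O(1+B\sqrt D+\log(1/\varepsilon))$ therefore attains the soft training objective of Consolo, Amaldi and Manno up to $\varepsilon$. A refined version of the bound is optimal up to constants for every prescribed sequence of norm bounds. For individual trees whose logits have bounded oscillation, we show that the number of tests needed for accurate simulation equals the mutual information between input and leaf, up to polylogarithmic factors and additive terms. Finally, for fixed $B$ and bounded data, we give a randomized real-number algorithm that returns a shallow deterministic tree whose expected error is at most the global soft optimum plus $\varepsilon$. Its running time is polynomial in the size of the dataset, $2^D$ and $1/\varepsilon$.

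## 1. Introduction

Multivariate regression trees come in two forms. A deterministic tree tests on which side of a hyperplane the input lies and follows one branch. Its predictions are cheap and easy to trace, but its training is a difficult combinatorial problem. A soft tree takes each branch with a probability given by a logistic function, so that it can be trained by smooth optimization.

Consolo, Amaldi and Manno (2025) combine the two forms. Their soft regression trees (SRTs) are trained by minimizing the expected squared error of a randomly routed input. They are then used deterministically, so that each prediction involves a single root-to-leaf path. This property is known as conditional computation.

Their objective is linear in the leaf probabilities. Hence any procedure that draws a leaf with the right probabilities has the same expected error as the soft tree, whatever questions it asks about the input. Walking down the tree is one such procedure, and it asks $D$ questions. This raises a basic problem: *how much conditional computation does a soft tree really need?*

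In this work we answer this question both instance by instance and in the worst case.

- **Information characterization (Theorem 1).** Assume that each logit varies by at most a constant over the input domain. Then the number of hyperplane tests needed to simulate the tree accurately is the mutual information between input and leaf, up to polylogarithmic factors and additive terms.
- **Square-root law (Theorems 2 and 3).** Assume that the inputs lie in the unit ball and that the squared norms of the slopes add up to at most $\Gamma$ along every path. Then $O(1+\sqrt\Gamma)$ tests suffice in expectation for exact simulation, whatever the depth and the dimension. A refined bound is optimal up to constants, even if only the regression error has to be matched.
- **Global training (Theorem 4).** For bounded data and slopes of norm at most a constant $B$, a deterministic tree of depth $O(\sqrt D+\log(1/\varepsilon))$ that competes with the best soft tree of depth $D$ can be computed in randomized time polynomial in the dataset size, $2^D$ and $1/\varepsilon$, in the real-number model. Neither the depth nor the dimension is fixed.

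For instance, with bounded data, a fixed bound on the slopes and a fixed tolerance, the $2^D$ leaves of a soft tree can always be replaced by $2^{O(\sqrt D)}$ leaves. This is not achieved by pruning: the new tree uses different hyperplanes.

The paper is organized as follows. Section 2 reviews related work. Section 3 describes the model and states the depth results. Section 4 presents the two sampling schemes behind them, and Section 5 the training algorithm. Section 6 contains concluding remarks. The proofs of the theorems are in the Appendices.

## 2. Previous work

Soft trees go back to the hierarchical mixtures of experts of Jordan and Jacobs (1994) and the fuzzy trees of Suárez and Lutsko (1999). Blanquero et al. (2022) train trees whose prediction is a weighted average over all leaves. Bertsimas and Dunn (2019) train deterministic trees by mixed-integer optimization and local search. Consolo et al. (2025) prove that their decomposition algorithm has stationary limit points, which gives no global guarantee.

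Mao and Cao (2024) obtain deterministic trees by sharpening sigmoids. Rastegar (2026) compares soft and hard routing at low temperature under a margin condition. Both keep the architecture unchanged. Cattaneo et al. (2024) prove a $1/K$ rate for oblique trees of depth $K$ on combinations of ridge functions. For a single halfspace with a margin, Diakonikolas et al. (2019) give nearly tight bounds on the time needed to compete with the global optimum.

The closest techniques come from communication complexity. Barak et al. (2013) compress a protocol to its external information, up to polylogarithmic factors, by rejection sampling on blocks. Braverman and Mao (2015) simulate $D$ bits of bias $\delta$ exactly with $O(\lceil\delta^2D\rceil)$ noiseless bits. We borrow the block structure from the first paper and a self-reduction from the second. In both, a message may be an arbitrary function of the sender's input. In our setting every message must be the answer to a hyperplane test.

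Restrictions of this kind matter. Agarwal et al. (2026) show that information controls the logarithm of the size of Boolean decision trees, and they point out that it does not control their depth. Similarly, the regret bound of Zinkevich (2003) implies that a soft tree on the unit ball with slopes of norm at most $B$ conveys $O(B\sqrt D)$ nats, but it does not produce a shallower tree. To our knowledge, neither the information characterization nor the square-root law for deterministic depth was known. Other borrowed tools are credited where they are used.

## 3. Deterministic trees that reproduce a soft tree

### 3.1. The model and the sampling formulation

A *soft tree* is a complete binary tree of depth $D\ge1$. Each branch node $t$ has a logit $u_t(x)=b_t+w_t^Tx$, with *slope* $w_t\in\mathbb R^p$. It sends $x$ to the left with probability $\sigma(u_t(x))$, where $\sigma(u)=1/(1+e^{-u})$. Let $P_x$ be the resulting distribution on the leaves. Each leaf $t$ carries an affine regression $\hat y_t$. The SRT objective is

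$$E=\frac1N\sum_{i=1}^N\sum_{t\text{ leaf}}P_{x_i}(t)\,\big(\hat y_t(x_i)-y_i\big)^2 .\tag{1}$$

We use the same notation when the training set is replaced by a distribution of pairs $(x,y)$. The intercepts $b_t$ are unrestricted throughout.

A *test* asks whether $\ell(x)\ge0$ for an affine function $\ell$. A *deterministic tree* has a test at each branch node and an affine regression at each leaf. Apart from the treatment of ties, these are the predictors of Consolo et al., who follow the more probable branch at each node.

A *sampler* is a randomized procedure that knows the soft tree, has access to $x$ only through tests, and almost surely returns a leaf. We denote by $T$ the number of tests it makes. Fixing its random choices and stopping it after $K$ tests gives a deterministic tree of depth at most $K$. Comparing each logit with independent logistic noise gives a sampler with $T=D$.

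Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 3.2. The information characterization

Let $\nu$ be a distribution on $\mathbb X\subset\mathbb R^p$ and let $Q=\int P_x\,d\nu(x)$. The mutual information between input and leaf is

$$\mathcal I=\int \mathrm{KL}(P_x\,\|\,Q)\,d\nu(x).$$

For a training set, it is computed directly from the probabilities in (1).

**Theorem 1.** *Assume that $|u_t(x)-u_t(x')|\le R$ for all branch nodes $t$ and all $x,x'\in\mathbb X$. Let $0<\varepsilon<1/2$.*

*(i) There is a sampler whose output is within total variation distance $\varepsilon$ of $P_x$ for every $x\in\mathbb X$, and which for $x\sim\nu$ satisfies*
$$\mathbb E\,T\le Ce^{6R}\,(1+\mathcal I)\,\log^5(2D/\varepsilon).$$

*(ii) Every sampler with this accuracy satisfies $\mathbb E\,T\ge \mathcal I/\log2-1-\varepsilon D$.*

For bounded $R$ and $\varepsilon=1/(3D)$, the optimal number of tests thus lies between $\mathcal I/\log 2-2$ and $O((1+\mathcal I)\log^5(2D))$. No assumption is made on the shape or the dimension of $\mathbb X$.

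### 3.3. The square-root law

On the unit ball, the simulation error, the logarithmic factors and the dependence on $R$ can all be removed from the worst-case bound. Define

$$\Gamma=\max_{\pi}\sum_{t\in\pi}\|w_t\|^2,\qquad 
\kappa=\min_{m\in\{1,2,\dots\}}\Big\{m+\max_\pi\sum_{t\in\pi}\min\Big(1,\frac{\|w_t\|^2}{m}\Big)\Big\},$$

where $\pi$ ranges over the sets of branch nodes on root-to-leaf paths. Taking $m=1$ or $m=\lceil\sqrt\Gamma\rceil$ shows that $\kappa\le1+\min(D,2\sqrt\Gamma)$.

**Theorem 2.** *Every soft tree has a sampler such that, for every $x$ with $\|x\|\le1$, the output has exactly the distribution $P_x$ and*
$$\Pr\big(T>C(\kappa+s)\big)\le e^{-s}\qquad\text{for all }s\ge0 .$$

**Corollary 1.** *Consider any soft tree, any training set or distribution with $\|x\|\le1$ and $|y|\le1$, and any $\varepsilon\in(0,1]$. Some deterministic tree of depth at most $C(\kappa+\log(1/\varepsilon))$ has mean squared error at most $E+\varepsilon$.*

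**Proof.** Stop the sampler after $C(\kappa+\log(1/\varepsilon))$ tests. Predict $\hat y_t(x)$ if it has returned leaf $t$, and $0$ otherwise. The expected squared error is at most $E+\varepsilon$, so some fixed value of the random choices does at least as well. ∎

In the parametrization of Consolo et al., the features lie in $[0,1]$ and the logit is $\mu(\omega_{0t}+\frac1p\sum_j\omega_{jt}x_j)$. Dividing the inputs by $\sqrt p$ puts them in the unit ball. Coefficients $\omega_{jt}\in[-1,1]$ then give $\Gamma\le\mu^2D$ for every $p$.

The next result shows that $\kappa$ is the right quantity, including for trees that mix sharp and soft splits.

**Theorem 3.** *Let $B_1,\dots,B_D\ge0$ and $\bar\kappa=\min_{m\in\{1,2,\dots\}}\{m+\sum_j\min(1,B_j^2/m)\}$. If $\bar\kappa\ge C$, there exist a training set in some dimension, with $\|x_i\|\le1$ and $y_i=\pm1$, and a soft tree with $\|w_t\|\le B_j$ at level $j$, such that:*

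*(i) $E\le e^{-c\bar\kappa}$;*

*(ii) every deterministic tree with at most $e^{c\bar\kappa}$ leaves has mean squared error at least $1/2$.*

In particular, fix a tolerance $\varepsilon\le1/4$. The deterministic depth needed in the worst case to match soft trees of depth $D$ with slopes of norm at most $B$ is

$$\Theta\big(\min(D,\;B\sqrt D)\big),$$

as soon as this quantity exceeds a constant. Slopes of norm at least of order $\sqrt D$ are therefore necessary for a soft tree to make full use of its depth.

### 3.4. Approximation of soft forests

A traditional soft tree predicts the average $\sum_tP_x(t)\hat y_t(x)$, which involves every leaf. Combining Corollary 1 with the stacking of trees used by Consolo et al. gives a dimension-free approximation rate for such models.

**Corollary 2.** *Let $f$ be a convex combination of any number of traditional soft trees, each with path sum at most $\Gamma$ and with $|\hat y_t|\le1$ on the unit ball. For every distribution $\nu$ on the unit ball and every $K\ge1$, some deterministic tree $\hat f$ of depth at most $K$ satisfies*
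$$\int(f-\hat f)^2\,d\nu\le C(1+\Gamma)/K^2 .$$

**Proof.** Draw $n$ trees independently according to their weights and stack them. At each leaf, predict the average of the $n$ regressions selected along the path. For fixed $x$, this is an average of $n$ independent variables in $[-1,1]$ with mean $f(x)$. Hence some draw has $E\le1/n$ for the responses $y=f(x)$.

The stacked tree has path sum at most $n\Gamma$. Corollary 1 with $\varepsilon=1/n$ gives error $2/n$ at depth $C\sqrt{n(1+\Gamma)}$. Take the largest $n$ allowed by $K$, or $\hat f=0$ if there is none. ∎

## 4. Two sampling schemes

### 4.1. The block scheme

The sampler of Theorem 1 guesses a whole path without looking at $x$. It then uses a few tests to decide how much of the guess to keep.

Let $q_t$ be the conditional probability under $Q$ of going left at $t$, and set

$$r_t(x)=u_t(x)-\sigma^{-1}(q_t),\qquad \psi_t(r)=\log(1-q_t+q_te^r)-q_tr .$$

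Since $q_t$ is a weighted average of the values $\sigma(u_t(x))$, we have $|r_t|\le R$ on $\mathbb X$. Let $\eta=\varepsilon/(4D^2)$ and $\lambda=(e^R+\log(1/\eta))^2$.

**Scheme BLOCK.** Start at the root, and repeat the following steps until the current node is a leaf.

1. *Proposal.* Draw a path from the current node to a leaf according to $Q$. Index its branch nodes by $j=1,\dots,n$, and let $s_j$ be $1$ for a left turn and $0$ otherwise. Draw independent standard exponential variables $\gamma_j$. Define
$$\Delta_j=(s_j-q_j)r_j(x),\qquad M_j=\sum_{i\le j}\Delta_i,\qquad h_j=\Delta_j^2+q_j(1-q_j)r_j(x)^2 .$$
Call $j$ *marked* if $\lambda h_j\ge\gamma_j$.
2. *Search.* Find the first marked index $\tau$ by the procedure of Claim 2 in Appendix A. Set $\tau=n$ if there is none.
3. *Acceptance.* Draw $U$ uniformly in $(0,1)$. If $\psi_\tau(r_\tau(x))\le\gamma_\tau$ and $M_\tau\ge R+1+\log U$, move down the first $\tau$ steps of the path. Otherwise stay at the current node.

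Step 3 needs three tests, because $\psi_\tau$ is convex and $M_\tau$ is affine in $x$. The log-likelihood ratio of a path is not affine in $x$. The role of the variables $\gamma_j$ is to absorb its nonlinear part.

### 4.2. The reservoir scheme

The sampler of Theorem 2 reduces logistic splits to Gaussian measurements of $x$ and draws these from a common reserve.

We call a nonnegative random variable *light* if its tail at $s$ is at most $Ce^{-cs}$, uniformly in $p$ and in $\|x\|\le1$. The first two lemmas below are essentially known: see Andrews and Mallows (1974) and the layered multishift coupler of Wilson (2000), respectively.

**Lemma 1.** *There is a random variable $V>0$ such that $\sqrt V Z$ is standard logistic when $Z\sim N(0,1)$ is independent of $V$. Moreover, $\mathbb E[1/V]\le2$ and $1/V$ is light.*

**Lemma 2.** *Given an affine function $\ell$ and a guess $y_0$, one can generate $Y\sim N(\ell(x),1)$ with at most*
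$$C\big(1+\log(1+|Y-y_0|)+\log(1+1/W)\big)$$
*tests. Here $W$ is drawn afresh by the procedure, from a fixed distribution with $\mathbb E[1/W]\le1$.*

**Lemma 3.** *If $\|x\|\le1$, one can generate an exact sample of $N(x,I)$ in $\mathbb R^p$ with a light number of tests.*

**Scheme RESERVOIR.** Let $m$ attain the minimum in the definition of $\kappa$. Let $\theta$ be the sum of $m$ independent samples from Lemma 3, and let $\Lambda=mI$. At each node $t$, starting from the root, draw a fresh $V$ and a fresh $Z\sim N(0,1)$, and set $a=w_t/\sqrt V$.

1. *Direct step.* If $\|a\|^2>m/4$, go left if and only if $u_t(x)+\sqrt VZ\ge0$, and skip Steps 2 and 3.
2. *Withdrawal.* Otherwise set
$$Y=a^T\Lambda^{-1}\theta+\sqrt{1-a^T\Lambda^{-1}a}\;Z,\qquad\theta\leftarrow\theta-Ya,\qquad\Lambda\leftarrow\Lambda-aa^T .$$
Go left if and only if $Y+b_t/\sqrt V\ge0$.
3. *Refill.* If $\Lambda$ now has an eigenvalue $\alpha<m/2$, let $v$ be a corresponding unit eigenvector and $d=m-\alpha$. Generate $Y\sim N(\sqrt d\,v^Tx,1)$ by Lemma 2, with guess $y_0=\sqrt d\,v^T\theta/\alpha$. Set
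$$\theta\leftarrow\theta+\sqrt d\,Yv,\qquad\Lambda\leftarrow\Lambda+d\,vv^T .$$

A withdrawal makes no test. The initialization costs $O(m)$ tests and provides precision $m$ in all directions at once. A path can exhaust only about $\Gamma/m$ directions, and each refill costs $O(1)$ tests on average. Balancing $m$ against $\Gamma/m$ gives the square root.

Answering adaptive Gaussian queries from a single Gaussian observation is an idea used in differential privacy (Smith and Thakurta, 2022). The count of refills resembles the trace argument of Liberty (2013).

## 5. A training algorithm with a global guarantee

The initialization of RESERVOIR does not depend on the soft tree. We show in Appendix D that the refill directions can be taken from random lists that do not depend on it either. One can then optimize over all ways of using these lists, without knowing the optimal soft tree.

We count operations in the real-number model, with unit cost for arithmetic, elementary functions and uniform random numbers.

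**Theorem 4.** *Consider a training set with $\|x_i\|\le1$ and $|y_i|\le1$, and let $B\ge1$ and $0<\varepsilon<1/2$. Let $E^*$ be the infimum of (1) over all soft trees of depth $D$ with $\|w_t\|\le B$. There is a randomized algorithm that runs in time*
$$(2^D/\varepsilon)^{O(B^2)}\,\mathrm{poly}(N,p)$$
*and returns a deterministic tree of depth $O\big(B\sqrt{D+\log(1/\varepsilon)}+\log(1/\varepsilon)\big)$ whose expected mean squared error is at most $E^*+\varepsilon$.*

For fixed $B$, the running time is polynomial in $N$, $1/\varepsilon$ and the number of variables in (1). The algorithm competes with the soft optimum, but it does not return a soft tree that attains it.

## 6. Concluding remarks

We have shown that the deterministic depth needed to match a soft tree is governed by the information it conveys, when its logits have bounded oscillation. On the unit ball, the worst case is given up to constants by the explicit quantity $\kappa$. The same construction yields an approximation rate for soft forests and a global training guarantee for bounded slopes.

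The results are theoretical. The constants are large, the new splits are generally dense, and we report no experiments. It remains open how far the factor $e^{6R}\log^5(2D/\varepsilon)$ in Theorem 1 can be reduced, and whether the exponent $B^2$ in Theorem 4 is necessary.

## Appendix A. Proof of the information characterization

Fix $x\in\mathbb X$. At a given node we drop the index and write $\psi=\psi(r)$ and $a=q(1-q)r^2$. Let $d$ be the Kullback–Leibler divergence of Bernoulli$(\sigma(u))$ from Bernoulli$(q)$. The ratio of the probabilities of a turn $s$ under $P_x$ and under $Q$ is

$$\frac{e^{sr}}{1-q+qe^r}=e^{\Delta-\psi}.\tag{2}$$

**Claim 1.** *We have $\psi\le\lambda h$ and $\mathbb E_{P_x}h\le4e^{2R}d$.*

**Proof.** We have $\psi''(z)=\sigma'(\sigma^{-1}(q)+z)$ and $|(\log\sigma')'|\le1$. So for $|z|\le R$, the value $\psi''(z)$ is within a factor $e^R$ of $q(1-q)$. Since $\psi(0)=\psi'(0)=0$,

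$$\psi\le e^Ra/2\le\lambda h,\qquad d=r\psi'(r)-\psi(r)=\int_0^rz\,\psi''(z)\,dz\ge e^{-R}a/2 .$$

The ratio (2) is at most $e^R$ and $\mathbb E_Qh=2a$. Hence $\mathbb E_{P_x}h\le2e^Ra\le4e^{2R}d$. ∎

The search combines the random rescaling of precision sampling (Andoni et al., 2011) with a dyadic search for large entries (Cormode and Muthukrishnan, 2005). Put $L=\log(2D/\varepsilon)$.

**Claim 2.** *The index $\tau$ can be found with error probability at most $\eta e^{-R-1}$, using $O((R+L)L^2)$ tests in expectation over the proposal and the search.*

**Proof.** Index $j$ is marked if and only if $|z_j|\ge1$, where

$$z_j=r_j(x)\sqrt{\lambda\big((s_j-q_j)^2+q_j(1-q_j)\big)/\gamma_j}$$

is a known affine function of $x$. To *screen* an interval $J$ of indices, ask whether $|\sum_{j\in J}\pm z_j|\ge1$ for $k$ independent choices of random signs. This takes $2k$ tests. Declare $J$ positive if at least $k/4$ answers are yes. Screening has three properties.

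- A singleton is positive exactly when it is marked.
- If $J$ contains a marked index, each answer is yes with probability at least $1/2$. By Hoeffding's inequality, $J$ is then positive except with probability $e^{-k/8}$.
- Any $J$ is positive with probability at most $4\sum_{j\in J}z_j^2$, by the inequalities of Chebyshev and Markov.

Explore a balanced binary tree of subintervals of $\{1,\dots,n\}$ depth first and from left to right, descending only below positive intervals. Return the first positive singleton, or $n$ if none is found.

Say that a *miss* occurs if an interval containing the first marked index is not positive. For a suitable $k=O(R+L)$, this has probability at most $(2+\log_2D)e^{-k/8}\le\eta e^{-R-1}$. There are never more than $2D$ screenings, so misses contribute at most one to their expected number.

Without a miss the search returns $\tau$, and every positive interval it visits contains $\tau$ or lies to its left. Given the proposal, the expected number of screenings is therefore

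$$O\Big(L\Big(1+\sum_{j<\tau}z_j^2\Big)\Big).$$

Finally, condition on the path and on $\gamma_1,\dots,\gamma_{j-1}$. Let $\pi_j=1-e^{-\lambda h_j}$ be the probability that $j$ is marked. For $0<y\le1$, concavity gives $\Pr(z_j^2\ge y)=1-e^{-\lambda h_j/y}\le\pi_j/y$. Integrating over $y$ yields $\mathbb E\min(1,z_j^2)\le1/D+\pi_j\log D$. At most one index $j\le\tau$ is marked, so $\mathbb E\sum_{j<\tau}z_j^2\le1+\log D$. ∎

A *block* is a sequence $(s_j,\gamma_j)_{j\le\tau}$. Let $\mathbb Q$ be the law of the proposal. Let $\mathbb P$ be the law under which the turns follow $P_x$ and $\gamma_j$ equals $\psi_j$ plus an independent standard exponential variable. Since $\tau$ is a stopping time, concatenating blocks drawn from $\mathbb P$ produces a leaf with law $P_x$.

**Claim 3.** *A proposal is accepted with probability at least $e^{-R-1}/2$. The accepted block is within total variation distance $4\eta$ of a block drawn from $\mathbb P$.*

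**Proof.** By (2), the one-step likelihood ratio of $\mathbb P$ to $\mathbb Q$ is

$$e^{\Delta_j-\psi_j}\cdot e^{\psi_j}\mathbf 1\{\gamma_j\ge\psi_j\}=e^{\Delta_j}\mathbf 1\{\gamma_j\ge\psi_j\}.$$

By Claim 1, the indicator equals $1$ at unmarked indices. The ratio for a block is thus $e^{M_\tau}\mathbf 1\{\gamma_\tau\ge\psi_\tau\}$. With an error-free search, the probability of accepting a block in a set $A$ would be

$$e^{-R-1}\,\mathbb E_{\mathbb P}\big[\mathbf 1_A\min(1,e^{R+1-M_\tau})\big].\tag{3}$$

We show that $\mathbb P(M_\tau>R+1)\le\eta$. The inequality $e^{z-z^2}\le1+z+z^2$ holds for all real $z$. Under $\mathbb Q$, the variable $\Delta_j$ has conditional mean $0$ and variance $a_j$, so conditionally on the past,

$$\mathbb E_{\mathbb Q}\big[e^{\sqrt\lambda\Delta_j}\mathbf 1\{j\text{ unmarked}\}\big]=e^{-\lambda a_j}\,\mathbb E_{\mathbb Q}\,e^{\sqrt\lambda\Delta_j-\lambda\Delta_j^2}\le e^{-\lambda a_j}(1+\lambda a_j)\le1 .$$

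Hence $e^{\sqrt\lambda M_j}\mathbf 1\{\text{no mark up to }j\}$ is a nonnegative supermartingale. The event $F$ that $M_j>1$ for some $j$ with no mark up to $j$ therefore has $\mathbb Q(F)\le e^{-\sqrt\lambda}$.

Since $|\Delta_j|\le R$, the likelihood ratio at the first such $j$ is at most $e^{R+1}$. So $\mathbb P(F)\le e^{R+1-\sqrt\lambda}\le\eta$. Moreover, $M_\tau>R+1$ implies $M_{\tau-1}>1$, and hence $F$.

Let $\mu(A)$ be the actual probability of accepting a block in $A$. By (3) and Claim 2, $|e^{R+1}\mu(A)-\mathbb P(A)|\le2\eta$ for every $A$. Taking $A$ to be the set of all blocks gives the first assertion, and normalizing $\mu$ gives the second. ∎

**Proof of Theorem 1.** (i) There are at most $D$ accepted blocks. By Claim 3, they can be coupled with blocks drawn from $\mathbb P$ so that all agree, except with probability $4D\eta=\varepsilon/D$. This proves the accuracy bound.

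Under $\mathbb P$, a node is marked with probability at most $\lambda\mathbb E_{P_x}h\le4\lambda e^{2R}d$. By the chain rule for divergences and the coupling, the expected number of accepted blocks is at most

$$2+4\lambda e^{2R}\,\mathrm{KL}(P_x\|Q).$$

By Claims 2 and 3 and Wald's identity, each block costs $O(e^R(R+L)L^2)$ tests in expectation, whatever its starting node. Since $\lambda=O(e^{2R}L^2)$, averaging over $x\sim\nu$ gives the bound.

(ii) Let $X\sim\nu$ and let $\hat t$ be the output. For fixed random choices, the answer sequences form a prefix-free code. Hence $I(X;\hat t)\le\mathbb ET\cdot\log2$. Couple $\hat t$ with $t\sim P_X$ so that $\Pr(t\ne\hat t)\le\varepsilon$. By Fano's inequality,

$$\mathcal I\le I(X;\hat t)+H(t\mid\hat t)\le(\mathbb ET+1+\varepsilon D)\log2 .\qquad∎$$

## Appendix B. Proof of the square-root law

### B.1. Gaussian samples from tests

We use two facts from Nacu and Peres (2005).

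- *Doubling* (their Theorem 1, as restated in their Section 3). For each $\delta>0$, there is a procedure that turns independent flips of a coin with unknown heads probability $\pi\in[0,1/2-\delta]$ into one flip with heads probability $2\pi$. The number of flips has an exponential tail, with constants depending only on $\delta$.
- *Random sums* (their Proposition 12). A sum of a light number of i.i.d. light variables is light, even if the number depends on the summands. Indeed, the sum exceeds $s$ only if it has more than $cs$ terms or its first $cs$ terms add up to more than $s$.

**Proof of Lemma 1.** Let $V=\sum_{j\ge1}2\gamma_j/j^2$, with independent standard exponential variables $\gamma_j$. Then

$$\mathbb Ee^{iz\sqrt VZ}=\mathbb Ee^{-z^2V/2}=\prod_{j\ge1}(1+z^2/j^2)^{-1}=\frac{\pi z}{\sinh\pi z},$$

which is the logistic characteristic function. Since $V\ge(\gamma_1+\gamma_2)/2$, we have $\mathbb E[1/V]\le2$. Finally, $\Pr(V\le v)\le e^{vz^2/2}\,\pi z/\sinh(\pi z)$. With $z=\pi/v$, this bound is exponentially small in $1/v$. ∎

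**Proof of Lemma 2.** Let $W$ be the norm of a standard Gaussian vector in $\mathbb R^3$, so that $\mathbb E[1/W]=\sqrt{2/\pi}$. Let $U$ be uniform in $(0,1)$. Output the point $Y$ of the grid $2W(U+\mathbb Z)$ nearest to $\ell(x)$.

Given $W$, the difference $Y-\ell(x)$ is uniform on $[-W,W]$. This is also the law of one coordinate of the Gaussian vector given its norm. Hence $Y-\ell(x)\sim N(0,1)$. To find $Y$, start from the grid cell containing $y_0$ and compare $\ell(x)$ with cell boundaries, first doubling the step and then bisecting. This takes $O(1+\log(1+|Y-y_0|/W))$ tests. ∎

**Proof of Lemma 3.** Write $\rho=\|x\|$. We first construct a coin with heads probability $e^{-2\rho^2}$. For $g\sim N(0,I)$ and uniform $U$, the event $\sin^2(g^Tx)\ge U$ has probability $(1-e^{-2\rho^2})/2\le(1-e^{-2})/2$. It can be decided with $O(1+|g^Tx|)$ tests by scanning the solutions of $\sin^2z=U$ outward from $0$. Doubling and then exchanging heads and tails gives the coin at a light cost.

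The sampling procedure is recursive, in the manner of Braverman and Mao (2015). Let $\delta/(1-\delta)=e^{-12}$. Repeat the following round until a vector is accepted.

- With probability $1-\delta$ (a *plain* round), draw $g\sim N(0,I)$ and flip the coin. Reject on tails.
- With probability $\delta$ (a *recursive* round), call the procedure four times and let $g$ be half the sum of the results.
- If $g$ has not been rejected, accept it with probability $1/\cosh(g^Tx-6)$. This takes two tests with random thresholds.

*Cost.* We bound the cost by letting each call continue until a plain round accepts. Since $1/\cosh z\ge e^{-|z|}$ and $\mathbb E|g^Tx|\le1$, Jensen's inequality shows that a round is plain and accepts with probability at least $(1-\delta)e^{-9}$.

The calls then form a Galton–Watson tree. Let $T_0$ be the number of tests made by a call itself, and $J$ its number of children. Both are light, and

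$$\mathbb EJ\le4\delta e^9/(1-\delta)=4e^{-3}<1/4 .$$

We can therefore choose absolute constants $\beta,c>0$ with $\mathbb Ee^{2\beta J}\le e^\beta$ and $\mathbb Ee^{2cT_0}\le e^\beta$. Let $T^{(n)}$ be the cost of the first $n$ generations and $\phi_n=\mathbb Ee^{cT^{(n)}}$. Then $\phi_0=1$ and $\phi_{n+1}=\mathbb E[e^{cT_0}\phi_n^J]$. By induction and the Cauchy–Schwarz inequality, $\phi_n\le e^\beta$ for all $n$. So the procedure terminates almost surely, at a light cost.

*Distribution.* Suppose first that the recursive calls return exact samples of $N(x,I)$. A recursive round then proposes from $N(2x,I)$. Let $\varphi$ be the standard Gaussian density and $\zeta=g^Tx$. The vector accepted in one round has the unnormalized density

$$\frac{\varphi(g)\big[(1-\delta)e^{-2\rho^2}+\delta e^{2\zeta-2\rho^2}\big]}{\cosh(\zeta-6)}=2(1-\delta)e^{-2\rho^2-6}\,e^{\zeta}\varphi(g).$$

This is proportional to the density of $N(x,I)$.

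Now replace the calls of generation $n$ by exact samples. By backward induction, the output is exactly $N(x,I)$. It differs from the true output only if generation $n$ is reached, which has probability at most $4^{-n}$. Let $n\to\infty$. ∎

### B.2. Analysis of the reservoir scheme

Fix $x$ with $\|x\|\le1$. On arrival at each node,

$$(m/2)I\preceq\Lambda\preceq mI.$$

Indeed, a withdrawal subtracts a rank-one matrix of norm at most $m/4$. It leaves all eigenvalues at least $m/4$, and at most one below $m/2$. The refill raises that eigenvalue to $m$. In particular, $a^T\Lambda^{-1}a\le1/2$ at withdrawals, and $m/2<d\le3m/4$ at refills.

For a refill, let $\xi=Y-y_0$. Let the history $\mathcal H$ consist of the variables $V$, the outcomes of the direct steps, the withdrawn values $Y$ and the differences $\xi$ generated so far. It determines the current node and $\Lambda$.

**Claim 4.** *At all times, $\theta\sim N(\Lambda x,\Lambda)$ conditionally on $\mathcal H$. Given the preceding history, each withdrawn $Y$ is $N(a^Tx,1)$, and each $\xi$ is a centered Gaussian of variance at most $4$.*

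**Proof.** The first assertion holds initially. Drawing $V$ and making a direct step preserve it, since they use only fresh randomness. In the other two steps, all variables are jointly Gaussian given $\mathcal H$.

At a withdrawal, $\mathbb EY=a^Tx$, $\mathrm{Var}\,Y=1$ and $\mathrm{Cov}(\theta,Y)=a$. Thus $\theta-Ya$ is independent of $Y$. It has mean $(\Lambda-aa^T)x$ and covariance $\Lambda-aa^T$.

At a refill, $Y$ is independent of $\theta$. Thus $\theta+\sqrt d\,Yv$ has mean $(\Lambda+dvv^T)x$ and covariance $\Lambda+dvv^T$. Since $\Lambda v=\alpha v$, the difference $\xi$ has mean $0$ and variance $1+d/\alpha\le4$, and

$$\mathrm{Cov}\big(\theta+\sqrt d\,Yv,\;\xi\big)=\sqrt d\,v-\sqrt d\,\Lambda v/\alpha=0 .$$

In both cases the updated vector has the required law and is independent of the variable added to the history. ∎

**Proof of Theorem 2.** By Claim 4 and Lemma 1, the scheme goes left at $t$ with conditional probability $\sigma(u_t(x))$. Its output therefore has law $P_x$.

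A withdrawal lowers $\mathrm{tr}\,\Lambda$ by $\|a\|^2$, and a refill raises it by more than $m/2$. The trace never exceeds its initial value. Hence

$$\#\{\text{refills}\}\le\frac2m\sum_{\text{withdrawals}}\|a\|^2 .\tag{4}$$

The total number of direct steps and refills is thus at most $S=\sum_tX_t$, where $X_t=\min(1,4\|a\|^2/m)$ and $t$ runs over the visited branch nodes. Since $e^z\le1+2z$ on $[0,1]$ and $\mathbb E[1/V]\le2$,

$$\mathbb E[e^{X_t}\mid\mathcal H]\le\exp\big(16\min(1,\|w_t\|^2/m)\big).$$

These exponents add up to at most $16\kappa$ along every path, so $\mathbb Ee^S\le e^{16\kappa}$. With $n=\lceil16\kappa+s\rceil$, we get $\Pr(S>n)\le e^{-s}$.

Let $\xi_i$ and $W_i$ refer to the $i$-th refill, with $\xi_i=0$ and $W_i=1$ if it does not occur. Successive conditioning, using Claim 4 and Lemma 2 respectively, gives

$$\mathbb E\prod_{i\le n}(1+|\xi_i|)\le3^n,\qquad\mathbb E\prod_{i\le n}(1+1/W_i)\le2^n .$$

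By Markov's inequality and Lemma 2, the first $n$ refills cost $O(n+s)$ tests, except with probability $2e^{-s}$. The initialization cost is a sum of $m\le\kappa$ independent light variables, so it is $O(\kappa+s)$ except with probability $e^{-s}$. Since $\kappa\ge1$, replacing $s$ by $s+\log4$ completes the proof. ∎

## Appendix C. Proof of the lower bound

**Proof of Theorem 3.** Let $n=\lfloor\bar\kappa/2\rfloor$, $k=\lfloor n/2\rfloor$ and $\delta_j=\min(1,B_j/\sqrt n)$. The definition of $\bar\kappa$ gives $\sum_j\delta_j^2\ge\bar\kappa-n\ge n$. We can therefore greedily form $k$ disjoint groups of levels, each with $1\le\sum\delta_j^2<2$.

*Inputs.* A Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of the cube $\{\pm n^{-1/2}\}^k$. We can thus choose $N=\lfloor e^{k/72}\rfloor$ points of this cube at pairwise Hamming distance at least $k/4$. They lie in the unit ball.

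*Soft tree.* If level $j$ belongs to group $l$, give all its nodes the logit $\delta_j\sqrt n\,x^{(l)}$, where $x^{(l)}$ is the $l$-th coordinate. The slope has norm at most $B_j$. Give all other nodes the logit $0$. The turns are then independent given $x$.

For two inputs that differ in coordinate $l$, level $j$ contributes to $\sum_t\sqrt{P_x(t)P_{x'}(t)}$ the factor

$$2\sqrt{\sigma(\delta_j)\sigma(-\delta_j)}=1/\cosh(\delta_j/2)\le e^{-\delta_j^2/9}.$$

So this sum is at most $e^{-k/36}$ for any two distinct data points.

Assign to each leaf $t$ the response of a data point that maximizes $P_{x_i}(t)$. The input $x_i$ reaches a leaf assigned to another point with probability at most

$$\sum_{i'\ne i}\sum_t\sqrt{P_{x_i}(t)P_{x_{i'}}(t)}\le Ne^{-k/36}\le e^{-k/72}.$$

Hence $E\le4e^{-k/72}$ for every choice of responses in $\{\pm1\}$.

*Responses.* Draw $y\in\{\pm1\}^N$ uniformly and let $L=\lfloor\sqrt N\rfloor$. By Sauer's lemma, tests split the data in at most $(N+1)^{k+1}$ ways. Deterministic trees with at most $L$ leaves therefore induce at most $[4(N+1)^{k+1}]^L$ partitions. For each partition, the possible prediction vectors form a subspace of $\mathbb R^N$ of dimension at most $L(k+1)$.

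A mean squared error below $1/2$ requires the projection of $y$ on one of these subspaces to have norm greater than $\sqrt{N/2}$. Then $z^Ty>\sqrt{N/8}$ for some $z$ in a fixed $1/2$-net of the unit sphere of that subspace. The net can be taken to have at most $5^{L(k+1)}$ points. By Hoeffding's inequality and a union bound, this happens with probability at most

$$\big[4(5N+5)^{k+1}\big]^{L}\,e^{-N/16},$$

which is less than $1$ for large $k$. So for some $y$, every tree with at most $L$ leaves has error at least $1/2$. Since $k\ge c\bar\kappa$, both assertions follow. ∎

## Appendix D. Analysis of the training algorithm

A random measurement direction adds noise whose variance depends on $\|x\|$. The following lemma allows us to compensate for this exactly.

**Lemma 4.** *If $\rho=\|x\|\le1$, one can generate $Z'\sim N(0,7-\rho^2)$ with a light number of tests.*

**Proof.** For $g\sim N(0,I)$ and a standard exponential $\gamma$, the event $|g^Tx|\le\sqrt{14\gamma}$ has probability $(1+\rho^2/7)^{-1/2}$. At least one of two independent such events fails with probability $\pi=\rho^2/(7+\rho^2)\le1/8$. Doubling twice gives a coin with heads probability $4\pi$.

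Draw $J\ge1$ with $\Pr(J=j)=2^{-j}$ and flip that coin $J$ times. All flips are heads with probability

$$\chi=\sum_{j\ge1}(2\pi)^j=\frac{2\rho^2}{7-\rho^2}.$$

Now propose $z\sim N(0,7)$, flip a Poisson$(z^2/28)$ number of $\chi$-coins, and accept if none is heads. The acceptance probability given $z$ is $e^{-\chi z^2/28}$. The accepted value is thus a centered Gaussian with inverse variance $1/7+\chi/14=1/(7-\rho^2)$. A proposal is accepted with probability at least $\sqrt{6/7}$, so the cost is light by the random-sum fact. ∎

**Proof of Theorem 4.** It suffices to obtain the error $E^*+O(\varepsilon)$ and then divide $\varepsilon$ by a constant. Set

$$H=B^2\big(D+\log(1/\varepsilon)\big),\qquad m=\big\lceil\sqrt H+\log(1/\varepsilon)\big\rceil,\qquad M=\lceil e^{10m}\rceil .$$

Let $k=\lceil C_1H/m\rceil=O(m)$ and $K=C_2m$, where the integer constants $C_1$ and then $C_2$ are sufficiently large.

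A *probe* with parameters $(g,j)\in\mathbb R^p\times\mathbb Z$ generates $Y'\sim N(g^Tx,1)$ by Lemma 2 with guess $j$. It then generates $Z'$ by Lemma 4 and returns $(Y'+Z')/\sqrt8$.

*Step 1: the algorithm.* Draw and fix the following *shared* randomness:

- the random choices for the initialization of RESERVOIR with parameter $m$;
- the random choices for $k$ probes;
- $k$ lists, each of $M$ independent $N(0,I)$ vectors.

Let $\mathcal T$ be the family of deterministic trees that run the initialization and then at most $k$ probes. The $i$-th probe takes $g$ from the $i$-th list and has $|j|\le M$, and both choices may depend arbitrarily on earlier answers. A tree may stop at any point, must stop after $K$ tests, and has arbitrary affine regressions at its leaves. The algorithm returns a tree of minimum error in $\mathcal T$.

*Step 2: running time.* A *state* is a sequence of answers and choices. Since $m=O(H)$, the number of states is at most

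$$2^{K+1}(k+1)(3M^2)^k=e^{O(K+mk)}=e^{O(H)}.$$

We compute the least sum of squared errors at each state by backward recursion. Stopping costs the least-squares residual on the data points reaching the state. Continuing costs the sum of the values of the two children if a test is due, or the minimum over the choices if a choice is due.

To identify the next test, we rerun the relevant procedures on the recorded answers. We insert a dummy test in each round of every rejection loop. This preserves lightness and limits the number of rounds to $K$. The first $K$ levels of the doubling procedure can be tabulated in time $e^{O(K)}$ from the explicit construction of Nacu and Peres. The total time is $e^{O(H)}\mathrm{poly}(N,p)$, as required.

*Step 3: an exact sampler made of probes.* Fix an admissible soft tree with $E\le\min(1,E^*+\varepsilon)$, which exists because the zero predictor has $E\le1$. Run RESERVOIR on it with parameter $m$ and with two changes.

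First, replace a direct step by $n=\lceil4\|a\|^2/m\rceil$ withdrawals with vector $a/\sqrt n$, each followed by a refill if needed. Their sum divided by $\sqrt n$ is $N(a^Tx,1)$ and determines the turn.

Second, carry out a refill by a probe with $g\sim N(h,I)$, where $h=\sqrt{8d}\,v$, and with $j$ an integer nearest to $\sqrt8\,y_0$. The probe returns a Gaussian with mean $\sqrt d\,v^Tx$ and variance $(\rho^2+1+7-\rho^2)/8=1$, whose noise is independent of the past. Claim 4 thus remains valid, and the sampler is exact.

By Lemma 1, $\sum\|a\|^2\le B^2\sum_{l\le D}1/V_l=O(H)$, except with probability $\varepsilon$. By (4), there are then at most $k$ refills. We also have $|Y'-j|\le\sqrt8|\xi|+|Z'|+1$. The argument of Appendix B.2, together with Lemma 4, shows that at most $K$ tests are made, except with probability $O(\varepsilon)$. Finally, each guess has $\mathbb E|j|=O(\sqrt m)$ by Claim 4. So the first $k$ guesses lie in $[-M,M]$, except with probability $O(k\sqrt m/M)=O(\varepsilon)$.

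*Step 4: taking the directions from the lists.* We use rejection sampling from a shared list, in the spirit of Harsha et al. (2010). At the $i$-th refill, scan the $i$-th list and take the first accepted entry, where $g$ is accepted with probability

$$\min\big(1,\;e^{h^Tg-\|h\|^2/2-8m}\big).$$

We have $\|h\|^2\le6m$. Under $N(h,I)$, the variable $h^Tg-\|h\|^2/2$ therefore exceeds $8m$ with probability at most $e^{-(5m)^2/(12m)}\le e^{-2m}$. Consequently, the density of the accepted vector is at most $(1-e^{-2m})^{-1}$ times that of $N(h,I)$, and the two laws are within total variation distance $e^{-2m}$. Each entry is accepted with probability at least $e^{-8m}/2$, so the whole list is rejected with probability at most $\exp(-e^{2m}/2)=O(e^{-2m})$.

Let the sampler abort and predict $0$ if a list is exhausted or one of the limits $k$, $K$, $M$ would be exceeded. Since $ke^{-2m}=O(\varepsilon)$, it aborts with probability $O(\varepsilon)$. It returns each leaf $t$ with probability at most

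$$(1-e^{-2m})^{-k}P_x(t)\le(1+O(\varepsilon))\,P_x(t).$$

Its expected mean squared error is therefore at most $E^*+O(\varepsilon)$.

For every value of its remaining random choices, this sampler is a member of $\mathcal T$. Hence the best member of $\mathcal T$ has error at most $E^*+O(\varepsilon)$ in expectation over the shared randomness. Its depth is at most $K=O(\sqrt H+\log(1/\varepsilon))$. ∎
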